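# Convergence Bounds for Successor States: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successor state matrix and the value function of a finite Markov reward process can be estimated by solving the Bellman equation of the empirical process. Blier, Tallec and Ollivier gave explicit error bounds for this method, with no dependence on how rarely some states are visited.

We prove both of their bounds from one three-line inequality and Hoeffding's inequality. The proof tests the Bellman gap of the estimate against the sign of its error. It never controls the error on the transition matrix, the rewards or the visit counts. It also gives a stronger result: for the value function, the number of states replaces the number of edges, and a logarithmic factor disappears.

## 1 Introduction, Overview of Results

The *successor state matrix* $M=(\mathrm{Id}-\gamma P)^{-1}$ of a Markov chain records the discounted time spent at each state from each starting point (Dayan, 1993). For a reward $R$, the value function is $V=MR$. *Process estimation* replaces $P$ and $R$ in these formulas with empirical averages.

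Blier, Tallec and Ollivier (2021), hereafter BTO, derive their second-order algorithms from this estimator and bound its error in their Theorem 16. Their paper has many results and designates none as the main one. We take Theorem 16, its finite-sample guarantee, as the theorem to be proved. The other headline result, the parametric TD formula (their Theorem 6), is a gradient computation, which we include in Appendix B for completeness.

The difficulty in Theorem 16 is that the estimates are nonlinear in the data. One divides by random visit counts, which may be small, and then inverts a matrix. The original proof follows the error through each of these operations. But the *equation* solved by the estimates is linear in the empirical distribution, and it is enough to work with that equation.

**Overview of results.**

- The error of the estimate is controlled by the difference between the true and empirical means of a single function, the signed Bellman gap (Lemma 2). This is deterministic, and covers $M$ and $V$ at once.
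- That function depends on the data, but belongs to a fixed family indexed by a cube. Only the corners of the cube need to be checked (Lemma 3).
- This yields BTO's theorem with its hypotheses and constants (Theorem 1). With $S$ states, $E$ edges and $t$ observations, the rate for $V$ improves from $\sqrt{E\log(4S/\delta)/t}$ to $\sqrt{(S+\log(1/\delta))/t}$.

**Some related work on process estimation.** The only earlier proof of the theorem known to us is BTO's (their Appendix B.5). It draws on Pananjady and Wainwright (2021), who treat the sup norm when all states are sampled equally often. We compare the proofs in Section 3.3.

Each of our ingredients has precedents. Averaging Bellman gaps against test functions underlies LSTD (Bradtke and Barto, 1996). Combining this with uniform deviation bounds is an established method in offline reinforcement learning (Uehara et al., 2020; Zanette and Wainwright, 2022), and is the closest in spirit to our argument.

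Bounding the $L^1$ value error by the Bellman residual under the stationary distribution is standard. It parallels the $L^2$ contraction of Tsitsiklis and Van Roy (1997). Sharifnassab and Sutton (2026) use it for tabular TD, with bounds that involve the smallest sampling probability. The union bound over corners is the usual argument for the $L^1$ deviation of an empirical distribution (Weissman et al., 2003).

Our contribution is the choice of test functions that reduces the whole theorem to these elementary steps, together with the sharper bound on $V$ that results.

## 2 Notation for Finite Markov Reward Processes

Let $P$ be a transition matrix on $S$ states, let $\rho$ be a stationary distribution of $P$, and let $0\le\gamma<1$. We allow $\rho$ to vanish at some states. An *edge* is a pair $(s,s')$ with $P_{ss'}>0$, and $E$ is the number of edges. Every state has an outgoing edge, so $S\le E$.

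Rewards are random, with $|r|\le R_{\max}$ almost surely and with mean $R(s)$ at state $s$. Set $M:=(\mathrm{Id}-\gamma P)^{-1}$ and $V:=MR$, so that $V=R+\gamma PV$. We write $M_s$ for row $s$ of $M$, and $\mathbf 1_s$, $\mathbf 1_A$ for the indicator vectors of a state and of a set.

**Data model.** An *observation* is a triple $(s,s',r)$, where $s\sim\rho$, $s'\sim P_{ss'}$, and $r$ is the reward at $s$. By stationarity, $s'$ also has law $\rho$. The dataset consists of $t\ge1$ independent observations.

For a function $f(s,s',r)$, let $\hat{\mathbb E}f$ be its average over the dataset, and $\mathbb Ef$ its mean under a fresh observation. If $f$ depends on the dataset, the dataset is held fixed in $\mathbb Ef$.

**Estimates.** Among the observations starting at $s$, let $\hat P_{ss'}$ be the fraction that end at $s'$, and $\hat R(s)$ the average reward. If there are none, we call $s$ *unvisited* and set both to $0$. These are the values produced by BTO's online updates. Set
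$$
\hat M:=(\mathrm{Id}-\gamma\hat P)^{-1}=\sum_{n\ge0}\gamma^n\hat P^n,\qquad \hat V:=\hat M\hat R .
$$
Since $\hat P$ is substochastic, the rows of $\hat M$ and of $\hat P\hat M$ are nonnegative with sum at most $1/(1-\gamma)$. In particular $|\hat V|\le R_{\max}/(1-\gamma)$.

**Norms.** For $y\in\mathbb R^S$, let $\|y\|_{\mathrm{TV}}:=\max_A|\mathbf 1_A\cdot y|$, where $A$ ranges over sets of states. The error on $M$ is measured by
$$
\|\hat M-M\|_{\rho,\mathrm{TV}}:=\sum_s\rho(s)\,\|\hat M_s-M_s\|_{\mathrm{TV}}.
$$

## 3 Error Bounds for Process Estimation

### 3.1 The Convergence Theorem

Fix $0<\delta<1$, and for an integer $d\ge1$ set
$$
\varepsilon_d:=\sqrt{\frac2t\log\frac{2^{d+1}}{\delta}} .
$$

**Theorem 1 (Error of process estimation).** *With probability at least $1-\delta$, both of the following hold:*
$$
\|\hat M-M\|_{\rho,\mathrm{TV}}\;\le\;\frac{\gamma\,\varepsilon_E}{(1-\gamma)^2}\;\le\;\frac{2\gamma}{(1-\gamma)^2}\sqrt{\frac{2E}{t}\log\frac2\delta}, \tag{1}
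$$
$$
\sum_s\rho(s)\,|\hat V(s)-V(s)|\;\le\;\frac{2R_{\max}\,\varepsilon_{2S}}{(1-\gamma)^2}\;\le\;\frac{3R_{\max}}{(1-\gamma)^2}\sqrt{\frac{2E}{t}\log\frac{4S}\delta}. \tag{2}
$$

The rightmost bounds are those of BTO's Theorem 16. The proofs for this section are in Appendix A.

### 3.2 Testing the Bellman Gap Against the Sign of the Error

The map $s\mapsto M_s$ is the value function for the vector reward $r=\mathbf 1_s$. To treat $M$ and $V$ together, we therefore allow rewards in $\mathbb R^k$, with $R$, $\hat R$ and $V$ defined coordinatewise.

Given a norm on $\mathbb R^k$, a *sign* of a vector $u$ is a vector $\sigma$ such that
$$
\sigma\cdot u=\|u\|,\qquad \sigma\cdot y\le\|y\|\quad\text{for all }y.
$$
For the absolute value on $\mathbb R$, the usual sign works. For the total variation norm, take $\sigma=\pm\mathbf 1_A$, where $A$ attains the maximum defining $\|u\|_{\mathrm{TV}}$.

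**Lemma 2 (The error is bounded by one empirical deviation).** *Let the rewards lie in $\mathbb R^k$, equipped with any norm. Let $W$ be a function from states to $\mathbb R^k$ that satisfies $W=\hat R+\gamma\hat PW$ at every visited state. For each $s$, let $\sigma_s$ be a sign of $V(s)-W(s)$, and define the signed Bellman gap*
$$
g(s,s',r):=\sigma_s\cdot\big(r+\gamma W(s')-W(s)\big).
$$
*Then*
$$
(1-\gamma)\sum_s\rho(s)\,\|V(s)-W(s)\|\le(\mathbb E-\hat{\mathbb E})\,g .
$$

Since $g$ depends on the data, we need a deviation bound that is uniform over a family containing it.

**Lemma 3 (Deviations over a cube).** *Let $(f_x)_{x\in[-1,1]^d}$ be a nonrandom family of functions of an observation, with values in $[-1,1]$. Assume that $f_x$ is affine in each coordinate of $x$ when the others are fixed. Then, with probability at least $1-\delta/2$,*
$$
(\mathbb E-\hat{\mathbb E})f_x\le\varepsilon_d\qquad\text{for all }x\in[-1,1]^d .
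$$

Theorem 1 follows by counting parameters. For $V$, the function $g$ is specified by one sign and one value per state, so $d=2S$. For $M$, it is a bounded function of the edge $(s,s')$, so $d=E$.

### 3.3 Discussion: Comparison With the Original Proof

BTO's proof has five stages.

1. A resolvent identity bounds the error on $\hat M$ by the error on $\hat P$.
2. A comparison of $\rho$ with the empirical state frequencies bounds the error on $\hat P$ by the error on the empirical edge distribution.
3. That error is controlled by quoting Weissman et al. (2003).
4. The error on $\hat V$ is split into a transition part and a reward part.
5. The reward part is treated state by state, using Hoeffding's inequality with random sample sizes, a union bound, and Cauchy–Schwarz on the visit counts.

Here, Lemma 2 replaces stage 1, and Lemma 3, proved in full, replaces stage 3. Stages 2, 4 and 5 disappear. They serve to undo the division by visit counts and to handle rewards separately from transitions. The identity $\hat{\mathbb E}g=0$ involves no such division, and already includes the rewards.

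This also explains the better rate for $V$. Passing through the error on $\hat P$ costs one parameter per edge, whereas the Bellman gap only involves functions of one state.

## References

- L. Blier, C. Tallec, Y. Ollivier. Learning successor states and goal-dependent values: a mathematical viewpoint. arXiv:2101.07123, 2021.
- S. Bradtke, A. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning* 22, 1996.
- P. Dayan. Improving generalization for temporal difference learning: the successor representation. *Neural Computation* 5, 1993.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
- A. Pananjady, M. Wainwright. Instance-dependent $\ell_\infty$-bounds for policy evaluation in tabular reinforcement learning. *IEEE Trans. Inform. Theory* 67, 2021.
- A. Sharifnassab, R. Sutton. Tabular TD descends the absolute Bellman error. arXiv:2612.31756, 2026.
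- J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42, 1997.
- M. Uehara, J. Huang, N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. *ICML*, 2020.
- T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, M. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Hewlett-Packard Labs technical report, 2003.
- A. Zanette, M. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. arXiv:2203.12786, 2022.

## A Proofs for Section 3

The only outside result used is the inequality of Hoeffding (1963): for a nonrandom function $f$ with values in $[-1,1]$ and any $\varepsilon>0$,
$$
\Pr\big((\mathbb E-\hat{\mathbb E})f>\varepsilon\big)\le e^{-t\varepsilon^2/2}.
$$

**Proof of Lemma 2.** Set $u:=V-W$. Then
$$
\begin{aligned}
(1-\gamma)\,\mathbb E\|u(s)\|
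&=\mathbb E\big[\|u(s)\|-\gamma\|u(s')\|\big]
&&\text{as $s$ and $s'$ have the same law,}\\
&\le\mathbb E\big[\sigma_s\cdot(u(s)-\gamma u(s'))\big]
&&\text{as $\sigma_s$ is a sign of $u(s)$,}\\
&=\mathbb E\,g
&&\text{as }\mathbb E[V(s)-\gamma V(s')\mid s]=\mathbb E[r\mid s].
\end{aligned}
$$
Moreover $\hat{\mathbb E}g=0$, because the average of $g$ over the observations starting at any visited state $s$ is $\sigma_s\cdot(\hat R+\gamma\hat PW-W)(s)=0$. ∎

**Proof of Lemma 3.** The map $x\mapsto(\mathbb E-\hat{\mathbb E})f_x$ is affine in each coordinate, so its maximum is attained at one of the $2^d$ corners. By Hoeffding's inequality at each corner, this maximum exceeds $\varepsilon_d$ with probability at most $2^de^{-t\varepsilon_d^2/2}=\delta/2$. ∎

**Proof of Theorem 1.** *The value function.* By scaling, assume $R_{\max}=1$; the case $R_{\max}=0$ is trivial. The family
$$
f_{\sigma,v}(s,s',r):=\tfrac12\,\sigma_s\big((1-\gamma)r+\gamma v_{s'}-v_s\big),\qquad(\sigma,v)\in[-1,1]^{2S},
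$$
satisfies the assumptions of Lemma 3. In Lemma 2 with $W=\hat V$, we have $g=\frac{2}{1-\gamma}f_{\sigma,v}$ for $v=(1-\gamma)\hat V\in[-1,1]^S$. The two lemmas give the first inequality of (2) with probability at least $1-\delta/2$.

*The successor state matrix.* Take the reward $r=\mathbf 1_s$, whose value function is $s\mapsto M_s$, and the total variation norm. Since $\hat M=\mathrm{Id}+\gamma\hat P\hat M$, Lemma 2 applies to $W(s)=\hat M_s$, with
$$
g=\sigma_s\cdot\big(\mathbf 1_s+\gamma\hat M_{s'}-\hat M_s\big)=\gamma\,\sigma_s\cdot\big(\hat M_{s'}-(\hat P\hat M)_s\big).
$$
Here $\sigma_s$ is plus or minus the indicator of a set, and the rows $\hat M_{s'}$ and $(\hat P\hat M)_s$ each give that set a mass in $[0,\frac1{1-\gamma}]$. So $g=\frac{\gamma}{1-\gamma}x_{ss'}$ for some $x\in[-1,1]^E$ indexed by the edges. Lemma 3 for the family $f_x(s,s',r):=x_{ss'}$ gives the first inequality of (1) with probability at least $1-\delta/2$.

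*The constants.* The two events hold together with probability at least $1-\delta$. Since $1\le S\le E$,
$$
\frac{2^{E+1}}\delta\le\Big(\frac2\delta\Big)^{2E},\qquad \frac{2^{2S+1}}\delta\le\Big(\frac{4S}\delta\Big)^{2E}.
$$
The second inequalities of (1) and (2) follow, because $\sqrt2\le2$ and $2\sqrt2\le3$. ∎

## B The Parametric TD Update

This appendix proves BTO's Theorem 6 and is independent of the rest. We claim no new idea here. BTO handle one of their two models by expanding the square in the loss, and the same expansion handles both.

Let $P$ be a Markov kernel on a general state space, and $\rho$ any probability distribution on states. The two models are the cases $\kappa=0$ and $\kappa=1$ of
$$
M_\theta(s,\mathrm ds_2)=\kappa\,\delta_s(\mathrm ds_2)+m_\theta(s,s_2)\,\rho(\mathrm ds_2).
$$
As in BTO, $m_\theta$ is assumed regular enough to differentiate under the integral sign.

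Fix $\theta_0$, and set $M^{\mathrm{tar}}:=\mathrm{Id}+\gamma PM_{\theta_0}$ and $J(\theta):=\frac12\|M_\theta-M^{\mathrm{tar}}\|_\rho^2$. Here $\|\cdot\|_\rho$ is the $L^2(\rho\otimes\rho)$ norm of the density of a kernel with respect to $\rho$. With $T:=M^{\mathrm{tar}}-\kappa\,\mathrm{Id}$, expanding the square gives
$$
J(\theta)=\tfrac12\iint m_\theta(s,s_2)^2\,\rho(\mathrm ds)\rho(\mathrm ds_2)-\iint m_\theta(s,s_2)\,\rho(\mathrm ds)\,T(s,\mathrm ds_2)+\tfrac12\|T\|^2_\rho. \tag{3}
$$
The last term does not depend on $\theta$. When it is infinite we follow BTO and discard it, so that $\partial_\theta J$ means the gradient of the first two terms.

**Theorem 4 (Parametric TD for both models).** *Let $s\sim\rho$ and $s'\sim P(s,\cdot)$, and let $s_2\sim\rho$ be independent of them. Then, at $\theta=\theta_0$,*
$$
-\partial_\theta J=\mathbb E\Big[(1-\kappa)\,\partial_\theta m_\theta(s,s)+\kappa\gamma\,\partial_\theta m_\theta(s,s')+\partial_\theta m_\theta(s,s_2)\big(\gamma m_{\theta_0}(s',s_2)-m_{\theta_0}(s,s_2)\big)\Big].
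$$

**Proof.** By definition of $M^{\mathrm{tar}}$,
$$
T(s,\mathrm ds_2)=(1-\kappa)\,\delta_s(\mathrm ds_2)+\kappa\gamma\,P(s,\mathrm ds_2)+\gamma\,\mathbb E_{s'\sim P(s,\cdot)}[m_{\theta_0}(s',s_2)]\,\rho(\mathrm ds_2).
$$
So the first two terms of (3) add up to
$$
\mathbb E\Big[\tfrac12m_\theta(s,s_2)^2-(1-\kappa)\,m_\theta(s,s)-\kappa\gamma\,m_\theta(s,s')-\gamma\,m_\theta(s,s_2)\,m_{\theta_0}(s',s_2)\Big].
$$
Differentiating at $\theta=\theta_0$ gives the formula. ∎
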